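# A JOINT COMPACTNESS CRITERION FOR CLOSED DIFFERENCES OF CONVEX SETS IN FRÉCHET SPACES, AND ITS CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ and $Q$ be closed convex subsets of a real Fréchet space, and let $N$ be a closed convex cone contained in both of their asymptotic cones. We determine exactly when $A-B$ is closed for every closed convex set $B\subset Q$ whose asymptotic cone meets that of $A$ in $N$. Apart from a degenerate case, in which $A-B$ does not depend on $B$, this happens if and only if $N$ is a linear subspace and the pair $(A,Q)$ satisfies, modulo $N$, a joint weak compactness condition of Fredholm type. Neither set needs to be weakly locally compact.

**Keywords** Asymptotic cone, Closedness, Convex relation, Weak compactness

**2020 MR Subject Classification** 46A55, 46B10, 52A07

## §1. Introduction

The purpose of this paper is to find out how far one can weaken the usual hypotheses under which two closed convex sets have a closed difference. All spaces are real, and the given convex sets are non-empty. The asymptotic cone of a closed convex set $A$ is $\mathrm{ca}A=\{u;\ a+tu\in A \text{ for all } t\ge0\}$, where $a$ is any point of $A$. Its barrier cone $\mathrm{bar}A$ consists of the continuous linear functionals that are bounded above on $A$. Beaulieu and Zhou [3] proved that, for closed convex subsets $A$ and $B$ of a Banach space, $A-B$ is closed provided that

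$$A \text{ lies in a finite dimensional subspace,}\tag{1.1}$$

$$\mathrm{ca}A\cap\mathrm{ca}B \text{ is a linear subspace.}\tag{1.2}$$

By Dieudonné's theorem [5] and its extensions (see [8] and [13, §1.1]), one may replace (1.1) by the weak local compactness of $A$. In reflexive Banach spaces, Adly, Ernst and Théra [1] characterized the line-free closed convex sets $A$ for which $\mathrm{ca}A\cap\mathrm{ca}B=\{0\}$ always implies that $A-B$ is closed. Related classes of sets are studied in [7, 10]. In these criteria one of the two sets carries all the compactness. The condition of Attouch and Brezis [2], that $\mathrm{bar}A+\mathrm{bar}B$ be a closed subspace, involves both sets, but it does not suffice without reflexivity (see [3]).

We use a condition which is shared between the two sets. Let $E$ be a Fréchet space. For a finite set $S\subset E'$, a sequence $\{x_n\}$ is *$S$-bounded* if $\sup_n|\varphi(x_n)|<\infty$ for each $\varphi\in S$. We say that a pair $(A,Q)$ of closed convex sets has *property* (F) if there is a non-empty finite set $S\subset E'$ such that

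> whenever $a_n\in A$, $b_n\in Q$, $\{a_n-b_n\}$ converges and $\{b_n\}$ is $S$-bounded, the sequence $\{b_n\}$ has a weakly convergent subsequence.

This property is symmetric in $A$ and $Q$, and it passes to subsets. The next theorem shows that it is the right substitute for (1.1), and that (1.2) can be relaxed only in a degenerate situation.

**Theorem 1.1.** *Let $A$ and $Q$ be closed convex subsets of a Fréchet space $E$, and let $N\subset\mathrm{ca}A\cap\mathrm{ca}Q$ be a closed convex cone. The following are equivalent.*

(a) *$A-B$ is closed for every closed convex $B\subset Q$ with $\mathrm{ca}A\cap\mathrm{ca}B=N$.*

(b) *$A-B$ is closed for every closed convex $B\subset Q$ with $\mathrm{ca}B=N$.*

(c) *At least one of the following two conditions holds:*

$$N \text{ is a linear subspace and } (A/N,Q/N) \text{ has property (F) in } E/N,\tag{1.3}$$

$$\text{the set } A-N-b \text{ is closed and is the same for all } b\in Q.\tag{1.4}$$

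Under (1.4), all the differences $A-B$ in (a) coincide. When $Q=E$, (1.4) says that $A-N=E$. The characterization problem of [1] is the case in which $E$ is a reflexive Banach space, $A$ contains no line, $Q=E$ and $N=\{0\}$. Note that the necessity statement concerns the whole family of sets $B$; a single difference may be closed for other reasons.

If both sets are allowed to vary, the degenerate case disappears.

**Corollary 1.1.** *For closed convex subsets $P$ and $Q$ of a Fréchet space, the following are equivalent.*

(a) *$A-B$ is closed for all closed convex $A\subset P$ and $B\subset Q$ satisfying* (1.2).

(b) *$A-B$ is closed for all closed convex $A\subset P$ and $B\subset Q$ with $\mathrm{ca}A=\mathrm{ca}B=\{0\}$.*

(c) *$(P,Q)$ has property* (F).

The theorem of [3] is the implication (c)$\Rightarrow$(a) with $P$ finite dimensional and $Q$ the whole Banach space. In §4 we check that (F) holds whenever one set is weakly locally compact, and we give a pair in $L^1$ with property (F) in which neither set is. We also obtain a converse for the dual condition used in [2, 3].

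**Corollary 1.2.** *Let $P$ and $Q$ be closed convex subsets of a Banach space $E$ with $\mathrm{ca}P\cap\mathrm{ca}Q=\{0\}$. Then $A-B$ is closed for all closed convex $A\subset P$ and $B\subset Q$ if and only if*

(i) *$\mathrm{bar}P+\mathrm{bar}Q=E'$, and*

(ii) *every bounded sequence $\{b_n\}\subset Q$ such that $\{a_n-b_n\}$ converges for some $\{a_n\}\subset P$ has a weakly convergent subsequence.*

*If $E$ is reflexive, condition* (i) *alone is necessary and sufficient.*

Theorem 1.1 rests on a result about convex relations. Let $X$ and $Y$ be Fréchet spaces and let $R\subset X\times Y$ be closed and convex. Write $D$ for the projection of $R$ on $X$, and put

$$R(B)=\{y;\ (x,y)\in R\text{ for some }x\in B\},\qquad K=\{u\in X;\ (u,0)\in\mathrm{ca}R\}.$$

A sequence $\{x_n\}$ *lies over* $y\in Y$ if there are $y_n\to y$ with $(x_n,y_n)\in R$. We say that $R$ has *property* (F) if, for some non-empty finite $S\subset X'$, every $S$-bounded sequence lying over a point of $Y$ has a weakly convergent subsequence.

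**Proposition 1.1.** *For a closed convex set $R\subset X\times Y$, where $X$ and $Y$ are Fréchet spaces, the following are equivalent.*

(a) *$R(B)$ is closed for every closed convex $B\subset X$ such that $\mathrm{ca}B\cap K$ is a linear subspace.*

(b) *$R(B)$ is closed for every closed convex $B\subset X$ with $\mathrm{ca}B=\{0\}$.*

(c) *$R$ has property* (F), *or $R=D\times R(X)$.*

Sufficient conditions for closed images under convex relations were given by Gwinner [8]. The closest converse known to us is due to Neidinger and Rosenthal [11]: a non-zero bounded operator between Banach spaces maps all bounded closed convex sets onto closed sets exactly when it is Tauberian. Lemma 2.4 below is a counterpart of their result for relations. The sufficiency of (F) is an adaptation of Dieudonné's normalization argument, and the main work lies in the necessity.

## §2. Proof of Proposition 1.1

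We fix a decreasing base $\{V_k\}$ of convex neighbourhoods of $0$ in $Y$. Closed convex sets are weakly closed, and we use this without further mention.

**Lemma 2.1.** *If $R$ has property* (F), *then assertion* (a) *of Proposition 1.1 holds.*

**Proof.** Let $S$ be given by (F), and suppose that $L=\mathrm{ca}B\cap K$ is a subspace. If $u\in L$ is annihilated by $S$ and $(x,y)\in R$, then $\{x+nu\}$ is $S$-bounded and lies over $y$, which forces $u=0$. Hence $L$ is finite dimensional and has a closed complement $M$. We have $B=(B\cap M)+L$, $R(B)=R(B\cap M)$ and $\mathrm{ca}(B\cap M)\cap K=\{0\}$. So we may assume that $L=\{0\}$.

Let $(x_n,y_n)\in R$ with $x_n\in B$ and $y_n\to y$. Put $t_n=\max_{\varphi\in S}|\varphi(x_n-x_1)|$, and suppose that $t_n\to\infty$. For each $\lambda>0$ and all large $n$,

$$(x_1,y_1)+\lambda t_n^{-1}(x_n-x_1,\,y_n-y_1)\in R\cap(B\times Y).\tag{2.1}$$

Taking $\lambda=1$ and using (F), we find a subsequence of $\{t_n^{-1}(x_n-x_1)\}$ which converges weakly to some $u$. Here $u\ne0$, because $\max_{\varphi\in S}|\varphi(u)|=1$. By (2.1), $(x_1+\lambda u,y_1)\in R\cap(B\times Y)$ for all $\lambda>0$. Thus $u\in L$, a contradiction.

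Therefore $\{x_n\}$ has an $S$-bounded subsequence, and a further subsequence converges weakly to some $x$. Then $x\in B$ and $(x,y)\in R$, so $y\in R(B)$. ∎

For the converse, call a sequence $\{x_n\}$ *escaping* if for every $x\in X$ there is $\varphi\in X'$ with $\varphi(x)<\liminf_n\varphi(x_n)$. The next lemma turns such a sequence into a set whose image is not closed.

**Lemma 2.2.** *Let $C\subset X$ be closed and convex, and let $q\in C\cap D$, $y\in Y$, $f\in X'$ and $m\in\mathbb R$ satisfy*

$$f(q)>m,\qquad f(x)\le m\ \text{ whenever } x\in C \text{ and } (x,y)\in R.\tag{2.2}$$

*Suppose that $C$ contains an escaping sequence $\{x_n\}$ which lies over $y$ and satisfies $f(x_n)\to m$. Then $R(B)$ is not closed for some closed convex $B\subset C$.*

**Proof.** After discarding finitely many terms, the numbers

$$s_n=\frac{|f(x_n)-m|+1/n}{f(q)-f(x_n)}$$

belong to $(0,1)$ and tend to $0$. The points $b_n=(1-s_n)x_n+s_nq$ satisfy $f(b_n)>m$. They lie over $y$, since $q\in D$ and $R$ is convex. Let $B\subset C$ be their closed convex hull. Then $y$ belongs to the closure of $R(B)$.

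Suppose that $(b,y)\in R$ for some $b\in B$, so that $f(b)\le m$. Choose $\varphi\in X'$ and $\alpha\in\mathbb R$ with $\varphi(b)<\alpha<\liminf_n\varphi(x_n)$. Then $\varphi(b_n)\ge\alpha$ for all but finitely many $n$. As every $f(b_n)-m$ is positive, there is $c\ge0$ such that

$$\varphi(b_n)+c\,(f(b_n)-m)\ge\alpha\quad\text{for all } n.$$

This inequality extends to $B$. At $b$ it gives $\varphi(b)\ge\alpha$, which is false. Hence $y\notin R(B)$. ∎

We shall need the Brøndsted–Rockafellar theorem [4] in the following form. If $\sigma$ is a continuous convex function on a Banach space and $w_0$ is an $\varepsilon$-subgradient of $\sigma$ at $h_0$, then there are $h$ and $w\in\partial\sigma(h)$ with $\|h-h_0\|\le\sqrt\varepsilon$ and $\|w-w_0\|\le\sqrt\varepsilon$. It yields a variant of Phelps' theorem on weak* support points [12].

**Lemma 2.3.** *Let $Z$ be a Banach space, let $W\subset Z''$ be a weak\* compact convex set not contained in $Z$, and let $q\in Z\setminus W$. Then there are $h\in Z'$ and $w\in W\setminus Z$ such that*

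$$\langle w,h\rangle=\max_{v\in W}\langle v,h\rangle<h(q).$$

**Proof.** We may assume that $q=0$. Take a point of $W\setminus Z$ and multiply it by the least positive scalar that keeps it in $W$. This gives $w_0\in W\setminus Z$ with $tw_0\notin W$ for $0\le t<1$. The function $\sigma(h)=\max_{v\in W}\langle v,h\rangle$ is convex and Lipschitz on $Z'$, with some constant $c$. Since $W$ is convex and weak* closed,

$$\partial\sigma(h)=\{w\in W;\ \langle w,h\rangle=\sigma(h)\}.$$

Let $0<\varepsilon<1$. By separation there is $h_0\in Z'$ with

$$(1-\varepsilon)\langle w_0,h_0\rangle>\sigma(h_0)\ge\langle w_0,h_0\rangle.$$

Hence $\langle w_0,h_0\rangle<0$, and we normalize this number to $-1$. Then $\sigma(h_0)<-1+\varepsilon$, so $w_0$ is an $\varepsilon$-subgradient of $\sigma$ at $h_0$. Let $h$ and $w$ be given by the Brøndsted–Rockafellar theorem. We have $\sigma(h)<-1+\varepsilon+c\sqrt\varepsilon$ and $\|w-w_0\|\le\sqrt\varepsilon$. For small $\varepsilon$ it follows that $\sigma(h)<0$ and $w\notin Z$. ∎

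In the next two lemmas we assume that $R\ne D\times R(X)$. Thus we can fix points with

$$(x_0,y_0)\in R,\qquad q\in D,\qquad (q,y_0)\notin R.\tag{2.3}$$

**Lemma 2.4.** *Assume* (2.3). *If some bounded sequence $\{x_n\}$ lies over a point $y$ and has no weakly convergent subsequence, then $R(B)$ is not closed for some bounded closed convex set $B$.*

**Proof.** For $0<t\le1$ we may replace $x_n$ by $(1-t)x_0+tx_n$ and $y$ by $(1-t)y_0+ty$. Taking $t$ small, we may assume that $(q,y)\notin R$.

Let $C$ be the closed convex hull of $q$ and the points $x_n$. It is bounded. The sets

$$C_k=\{x\in C;\ (x,y')\in R\text{ for some }y'\in y+V_k\}$$

are convex and decreasing, and each contains a tail of $\{x_n\}$. Since $R$ is closed, there are an index $k_0$ and a continuous seminorm $p_1$ with $p_1(x-q)\ge1$ on $C_{k_0}$.

Choose seminorms $p_1\le p_2\le\cdots$ defining the topology of $X$. Let $Z_i$ be the Banach space obtained by completing $(X/\ker p_i,p_i)$, with canonical map $J_i:X\to Z_i$. As $X$ is complete, $x\mapsto(J_ix)_i$ is an isomorphism onto a closed subspace of $\prod_iZ_i$. If each set $\{J_ix_n;\ n\ge1\}$ were relatively weakly compact, the Eberlein–Šmulian theorem and a diagonal argument would give a weakly convergent subsequence of $\{x_n\}$. So we can fix $i$ for which this set is not relatively weakly compact. Write $Z=Z_i$ and $J=J_i$.

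The bounded sequence $\{Jx_n\}$ has a weak* cluster point in $Z''\setminus Z$. Hence the weak* compact convex set

$$W=\bigcap_k\overline{J(C_k)}^{\,w^*}\subset Z''$$

is not contained in $Z$. The point $Jq$ is at distance at least $1$ from the convex set $J(C_{k_0})$, so $Jq\notin W$ by separation. Take $h$ and $w$ from Lemma 2.3, applied to $W$ and $Jq$, and put $f=h\circ J$ and $m=\langle w,h\rangle$. If $x\in C$ and $(x,y)\in R$, then $Jx\in W$. Thus (2.2) holds.

We now produce an escaping sequence by the triangular construction of James [9]. Fix $0<\theta<\mathrm{dist}(w,Z)$. For a finite dimensional subspace $F\subset Z$, the norm of the restriction of $w$ to $F^\perp$ is $\mathrm{dist}(w,F)>\theta$. Having chosen $x'_1,\dots,x'_{n-1}$, we can therefore find $g_n\in Z'$ with

$$\|g_n\|\le1,\qquad \langle w,g_n\rangle>\theta,\qquad g_n(Jx'_j)=0\quad(j<n).$$

Since $w$ lies in the weak* closure of $J(C_n)$, we can then choose $x'_n\in C_n$ with

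$$|f(x'_n)-m|<1/n,\qquad g_k(Jx'_n)>\theta\quad(k\le n).$$

The sequence $\{x'_n\}$ lies over $y$, and $f(x'_n)\to m$.

To see that it is escaping, let $x\in X$ and let $Z_0$ be the closed span of $\{Jx'_n\}$. If $Jx\notin Z_0$, take $\varphi=g\circ J$, where $g\in Z'$ vanishes on $Z_0$ and $g(Jx)=-1$. If $Jx\in Z_0$, then $g_k(Jx)\to0$, and $\varphi=g_k\circ J$ works for large $k$. Lemma 2.2 finishes the proof. ∎

**Lemma 2.5.** *Assume* (2.3). *Suppose that for every non-empty finite $S\subset X'$ there is an unbounded, $S$-bounded sequence lying over some point. Then $R(B)$ is not closed for some closed convex set $B$ with $\mathrm{ca}B=\{0\}$.*

**Proof.** After a translation, $(x_0,y_0)=(0,0)$. The closed convex set $H=\{x;\ (x,0)\in R\}$ contains $0$ but not $q$. Choose $f\in X'$ with $m:=\sup_Hf<f(q)$, and points $z_n\in H$ with $f(z_n)\to m$. We shall perturb $\{z_n\}$ so that it escapes and its closed convex hull contains no half-line.

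*Step 1.* For every non-empty finite $S\subset X'$ there are $g\in X'$ and $(v_j,r_j)\in R$ such that

$$r_j\to0,\qquad \varphi(v_j)\to0\quad(\varphi\in S),\qquad g(v_j)\to+\infty.\tag{2.4}$$

Indeed, take $(x_j,y_j)\in R$ with $\{y_j\}$ convergent and $\{x_j\}$ unbounded but $S$-bounded. Weakly bounded sets are bounded, so along a subsequence $1\le g(x_j)\to+\infty$ for some $g\in X'$. Put $(v_j,r_j)=g(x_j)^{-1/2}(x_j,y_j)$. This point is in $R$ because $(0,0)\in R$.

*Step 2.* There are finite sets $S_1\subset S_2\subset\cdots$ in $X'$, and data $g_k$, $(v^k_j,r^k_j)$ satisfying (2.4) for $S=S_k$, with the following properties: $f\in S_1$, $g_k\in S_{k+1}$, and $\bigcup_kS_k$ separates the points of the closed span $X_0$ of $q$, all $z_n$ and all $v_j^k$.

To arrange this, let $\{p_i\}$ be seminorms defining the topology of $X$. For each $i$ and each $v\in X$, fix $\varphi_{i,v}\in X'$ with $|\varphi_{i,v}|\le p_i$ and $\varphi_{i,v}(v)=p_i(v)$. At stage $k$, let $T_k$ be the countable set of rational linear combinations of $q$, the $z_n$ and the $v^l_j$ with $l<k$. Enumerate $\Psi_k=\{\varphi_{i,v};\ i\ge1,\ v\in T_k\}$. Let $S_k$ consist of $f,g_1,\dots,g_{k-1}$ and the first $k$ terms of each of $\Psi_1,\dots,\Psi_k$, and apply Step 1 to $S_k$.

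If $0\neq u\in X_0$, choose $i$ with $p_i(u)>0$ and $v\in\bigcup_kT_k$ with $p_i(u-v)<p_i(u)/2$. Then $\varphi_{i,v}(u)\ge p_i(u)-2p_i(u-v)>0$. This proves the separation property.

*Step 3.* Fix $n\ge1$. Put $x_{n,0}=(1-1/n)z_n$ and, successively for $k=1,\dots,n$,

$$x_{n,k}=x_{n,k-1}+n^{-2}v^k_j.$$

Here $j=j(n,k)$ is chosen, by (2.4), so large that $r^k_j\in V_n$, that $|\varphi(v^k_j)|\le1$ for $\varphi\in S_k$, and that

$$g_k(x_{n,k})\ge1+n\Big(1+\max_{\varphi\in S_k}|\varphi(x_{n,k-1})|\Big).\tag{2.5}$$

The point $x_n=x_{n,n}$ is a convex combination of $z_n$ and the $n$ chosen vectors. Hence $(x_n,y_n)\in R$ for some $y_n\in V_n$, and $\{x_n\}$ lies over $0$. The sets $S_k$ increase and $g_k\in S_{k+1}$, so for $k\le n$ and $\varphi\in S_k$ we have

$$|\varphi(x_n-x_{n,k-1})|\le1/n,\qquad |g_k(x_n-x_{n,k})|\le1/n.\tag{2.6}$$

With $k=1$ and $\varphi=f$ this gives $f(x_n)\to m$. From (2.5) and (2.6) we also obtain

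$$g_k(x_n)\ge n\max\{1,|\varphi(x_n)|\}\qquad(n\ge k,\ \varphi\in S_k).\tag{2.7}$$

In particular $g_1(x_n)\to+\infty$, so $\{x_n\}$ is escaping.

*Step 4.* Let $C\subset X_0$ be the closed convex hull of $q$ and the points $x_n$, and let $u\in\mathrm{ca}C$. Fix $k$, $\varphi\in S_k$ and $\varepsilon>0$. By (2.7), the continuous convex function $|\varphi|-\varepsilon g_k$ is non-positive at all but finitely many $x_n$. It is therefore bounded above on $C$. Evaluating it at $q+tu$, dividing by $t$ and letting $t\to\infty$, we get $|\varphi(u)|\le\varepsilon g_k(u)$.

As $\varepsilon$ is arbitrary, $\varphi(u)=0$. Since $u\in X_0$, Step 2 gives $u=0$. Thus $\mathrm{ca}C=\{0\}$, and Lemma 2.2 with $y=0$ provides the required set $B\subset C$. ∎

**Proof of Proposition 1.1.** If $R=D\times R(X)$, then $R(X)$ is closed and every $R(B)$ is either $R(X)$ or empty. Together with Lemma 2.1, this proves (c)$\Rightarrow$(a). The implication (a)$\Rightarrow$(b) is immediate.

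Suppose that (c) fails. Then (2.3) can be arranged, and for every non-empty finite $S$ some $S$-bounded sequence lies over a point and has no weakly convergent subsequence. If one of these sequences is bounded, Lemma 2.4 applies. Otherwise Lemma 2.5 applies. In both cases (b) fails. ∎

## §3. Proof of Theorem 1.1

We begin with cones that are not subspaces. No compactness is involved here. The set used below is built on a hyperbola, a device familiar from the finite dimensional theory of boundary rays and asymptotes (compare [6]).

**Proposition 3.1.** *In the setting of Theorem 1.1, suppose that $N$ is not a linear subspace. Then assertion* (b) *implies* (1.4).

**Proof.** Applying (b) to $B=b+N$ with $b\in Q$, we see that the convex set $G=A-N$ is closed. Suppose that $G-b$ depends on $b\in Q$. Then there are $b,q\in Q$ and $y\in E$ with $y+b\in G$ and $y+q\notin G$. Since $G$ is closed, we can move $b$ along the segment $[b,q]$ so that, with $b_s=b+s(q-b)$,

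$$y+b\in G,\qquad y+b_s\notin G\quad(0<s\le1).\tag{3.1}$$

Choose $u\in N$ with $-u\notin N$, and consider the convex set

$$B=\{b_s+tu+v;\ 0<s\le1,\ t\ge1/s,\ v\in N\}.$$

This set is closed. Indeed, suppose that a sequence $b_{s_n}+t_nu+v_n$ of its points converges. If $t_n\to\infty$ along a subsequence, then $v_n/t_n\to-u$ along it, which is impossible. So we may assume that $t_n\to t$ and $s_n\to s$, where $s>0$ and $t\ge1/s$. Then $\{v_n\}$ converges in $N$, and the limit of the sequence belongs to $B$.

Since $B+N\subset B\subset[b,q]+N\subset Q$, we have $\mathrm{ca}B=N$. By (3.1), $y\notin A-B$. On the other hand, write $y+b=a-v$ with $a\in A$ and $v\in N$. For $0<s\le1$,

$$y-s(q-b)=(a+u/s)-(b_s+u/s+v)\in A-B.$$

Letting $s\to0$ shows that $A-B$ is not closed, contrary to (b). ∎

**Proof of Theorem 1.1.** Since $N\subset\mathrm{ca}A$, (a) implies (b). If (1.4) holds and $B$ is as in (a), then $B=B+N$, so $A-B=\bigcup_{b\in B}(A-N-b)$ is closed. In view of Proposition 3.1, it remains to prove (1.3)$\Rightarrow$(a) and (b)$\Rightarrow$(c) when $N$ is a closed subspace.

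Let $\pi$ be the quotient map onto the Fréchet space $E/N$. The assignment $M\mapsto\pi M$ is a bijection from the $N$-invariant closed convex subsets of $E$ onto the closed convex subsets of $E/N$, and $\mathrm{ca}M=\pi^{-1}(\mathrm{ca}\,\pi M)$. All the sets in the theorem are $N$-invariant. Moreover, $A-B=\pi^{-1}(\pi A-\pi B)$ is closed exactly when $\pi A-\pi B$ is. We may therefore assume that $N=\{0\}$.

Consider the closed convex set

$$R=\{(b,y)\in E\times E;\ b\in Q,\ b+y\in A\}.\tag{3.2}$$

For this relation $D=Q$, $K=\mathrm{ca}A\cap\mathrm{ca}Q$ and $R(B)=A-(B\cap Q)$. It has property (F) exactly when $(A,Q)$ does. It equals $D\times R(E)$ exactly when $A-b$ is independent of $b\in Q$, that is, when (1.4) holds.

Hence (1.3) implies (a) by Proposition 1.1. Conversely, assume (b). If $B\subset E$ is closed and convex with $\mathrm{ca}B=\{0\}$, then $B\cap Q$ is empty or has asymptotic cone $\{0\}$, so $R(B)$ is closed. Proposition 1.1 now gives (1.3) or (1.4). ∎

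## §4. Proofs of the Corollaries, and Examples

**Proof of Corollary 1.1.** If $(P,Q)$ has property (F), so does $(A,Q)$ for every closed convex $A\subset P$. Proposition 1.1, applied to (3.2), then gives (a). Clearly (a) implies (b).

Assume (b). We first show that, for closed convex $A\subset P$ and $B\subset Q$, the set $A-B$ is closed as soon as one of the two asymptotic cones is $\{0\}$. Suppose for instance that $\mathrm{ca}B=\{0\}$, and let $a_n-b_n\to y$ with $a_n\in A$ and $b_n\in B$. The closed convex hull $A_0$ of $\{a_n\}$ satisfies $\mathrm{bar}B\subset\mathrm{bar}A_0$. The asymptotic cone is the polar of the barrier cone, so $\mathrm{ca}A_0=\{0\}$. By (b), $y\in A_0-B\subset A-B$.

Now suppose that (F) fails. Translating $P$ and $Q$ separately, we may assume that both contain $0$. Theorem 1.1 with $N=\{0\}$ applies to $(P,Q)$ and to $(Q,P)$. It gives $P-b=P$ for all $b\in Q$, and $Q-a=Q$ for all $a\in P$. Hence $P=Q$ is a closed convex additive subgroup, that is, a closed subspace $M$. It is infinite dimensional, since (F) fails.

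Take $\psi\in E'$ not vanishing identically on $M$, and put $A=\{x\in M;\ \psi(x)\ge0\}$. The set $A-b$ depends on $b\in M$. By Theorem 1.1 again, $(A,M)$ has property (F), with some finite set $S$. But there is a non-zero $u\in M$ annihilated by $S\cup\{\psi\}$, and the sequences $a_n=b_n=nu$ contradict (F). ∎

**Proof of Corollary 1.2.** All the pairs $(A,B)$ in question satisfy (1.2). By Corollary 1.1, we must show that (F) for $(P,Q)$ is equivalent to (i) and (ii).

Assume (i) and (ii), and let $\{a_n-b_n\}$ converge, with $a_n\in P$ and $b_n\in Q$. We argue as in [2, 3]. Write any $\varphi\in E'$ as $\varphi_1+\varphi_2$, with $\varphi_1\in\mathrm{bar}P$ and $\varphi_2\in\mathrm{bar}Q$. Then

$$\varphi(b_n)=\varphi_1(a_n)+\varphi_2(b_n)-\varphi_1(a_n-b_n)$$

is bounded above. Thus $\{b_n\}$ is bounded by the uniform boundedness principle, and (ii) gives (F).

Conversely, assume (F), with finite set $S$. Then (ii) is clear. Translating the two sets separately, we may suppose that $0\in P\cap Q$. We claim that for some $c>0$,

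$$\|b\|\le c\,(1+\|a-b\|)\qquad(a\in P,\ b\in Q).\tag{4.1}$$

Otherwise, take pairs violating (4.1) with $c=n^2$ and scale them down. This gives $a_n\in P$ and $b_n\in Q$ with $\|b_n\|=n$ and $\|a_n-b_n\|\le1/n$. By (F), $t_n=\max_{\varphi\in S}|\varphi(b_n)|\to\infty$. As in Lemma 2.1, a subsequence of $\{b_n/t_n\}$ then converges weakly to a non-zero element of $\mathrm{ca}P\cap\mathrm{ca}Q$. This contradiction proves (4.1).

Let $\varphi\in E'$ with $\|\varphi\|\le1$. By (4.1), the convex set $\{(a-b,\varphi(b));\ a\in P,\ b\in Q\}$ misses the open convex set $\{(y,r);\ r>c(1+\|y\|)\}$ in $E\times\mathbb R$. The latter projects onto $E$, so a separating hyperplane cannot be vertical. Hence there is $\psi\in E'$ such that $\varphi(b)+\psi(a-b)$ is bounded above on $P\times Q$. Then $\psi\in\mathrm{bar}P$ and $\varphi-\psi\in\mathrm{bar}Q$, which proves (i). ∎

**Example 4.1.** If $P$ is a weakly locally compact closed convex subset of a Fréchet space, then $(P,Q)$ has property (F) for every closed convex $Q$. Indeed, fix $a\in P$. For some finite $S$ the set $\{x\in P;\ |\varphi(x-a)|\le1\text{ for }\varphi\in S\}$ is weakly compact, hence weakly sequentially compact by Šmulian's theorem. Every $S$-bounded sequence in $P$ lies in a homothetic image of this set, and (F) follows.

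**Example 4.2.** In $L^1(0,1)$ consider the closed convex cones

$$P=\{x;\ x\ge0\text{ a.e.}\},\qquad Q=\Big\{x;\ x\le2\int_0^1x\ \text{ a.e.}\Big\}.$$

Let $S$ consist of the functional $x\mapsto\int_0^1x$. For $a_n\in P$ and $b_n\in Q$ we have

$$-|a_n-b_n|\le b_n\le2\int_0^1b_n\quad\text{a.e.}$$

If $\{a_n-b_n\}$ converges and $\{b_n\}$ is $S$-bounded, then $\{b_n\}$ is uniformly integrable. By the Dunford–Pettis theorem, $(P,Q)$ has property (F). Consequently $A-B$ is closed for all closed convex $A\subset P$ and $B\subset Q$ with $\mathrm{ca}A\cap\mathrm{ca}B=\{0\}$.

Put $e_n=n\mathbf 1_{(0,1/n)}$. The bounded sequences $\{e_n\}\subset P$ and $\{2-e_n\}\subset Q$ have no weakly convergent subsequences, so neither cone is weakly locally compact. Furthermore, the space is not reflexive, and $\mathrm{bar}P+\mathrm{bar}Q$ is not a subspace: it contains $x\mapsto-\int_0^1x$, while all its elements are non-positive at the constant function $1\in P\cap Q$.
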